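\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate,cite}
\allowdisplaybreaks

\newtheorem{thm}{\bf Theorem}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{\Large\bf A Short Proof of Ultimate Boundedness in\\
Data-driven Polytopic Output Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Li, Liu, Sun, Wang, Xie, and Chen that their data-driven protocol keeps the tracking errors of a heterogeneous multi-agent system (MAS) ultimately uniformly bounded. As in their work, the leader is bounded, the input-state data have full row rank, the noise matrices lie in the polytopes used for design, the feedback gains come from a solution of their semidefinite program (SDP), and the distributed observer is stable. The proof propagates no reachable sets. It estimates a single trajectory, on which the followers decouple, and observes that every other trajectory with the same leader approaches it exponentially. The resulting ultimate bound is computable from the data and the leader's amplitude, and it is attained in an example. When the regulator equations are solvable, it also gives the dependence on the noise level and exact synchronization for noise-free data. The same example shows that the premises on the noise matrices and on the SDP do not follow from samplewise noise bounds.
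\end{abstract}

\section{Introduction}

Output synchronization asks a network of followers with different dynamics to reproduce the output of a leader through local communication. With known models, the standard solution combines the regulator equations \cite{Francis1977,Huang2004} with stabilizing feedback and a distributed estimate of the reference; see, e.g., \cite{Wieland2011,Su2012,Kiumarsi2017}.

When the models are unknown, stabilizing gains can be computed directly from measured trajectories \cite{Persis2020}, and data-based conditions for exact synchronization are available in \cite{Jiao2021,Fattore2025}. Unmeasured noise, however, leaves many models consistent with the data, and these generally share no solution of the regulator equations. Li \emph{et al.} \cite{Li2023} therefore enclose the models in a polytope, minimize the residual of the regulator equations over it, and obtain the feedback from a semidefinite program (SDP). Their main result, \cite[Theorem~2]{Li2023}, is that the tracking errors of the multi-agent system (MAS) are then ultimately uniformly bounded (UUB). Later, Ren \emph{et al.} \cite{Ren2024} obtained a continuous-time counterpart under a quadratic noise bound, and Liu \emph{et al.} \cite{Liu2025} achieved zero error from noisy data with a different controller based on an internal model.

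The proof in \cite{Li2023} is a reachability analysis inspired by \cite{Alanwar2021}. It relies on five lemmas and a separate stabilization theorem, and it involves three families of time-varying sets, an invariant polytope, and powers of a matrix polytope. The present paper shows that one trajectory suffices. If every observer starts at the leader's state, then all observers remain exact and the network disappears from the equations. The error on this trajectory obeys a scalar inequality whose rate can be read from the SDP, and linearity handles all other initial states.

The tools are classical, and none is claimed as new. The data-based identity for the closed loop is due to De Persis and Tesi \cite{Persis2020}. The error coordinates and the separation of forced and transient responses belong to regulator theory \cite{Francis1977}, \cite[Ch.~1]{Huang2004}, and the cascade of observer and followers is that of \cite{Su2012}. The protocol and its design are those of \cite{Li2023}.

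This paper contributes the following.
\begin{enumerate}[c1)]
\item We prove \cite[Theorem~2]{Li2023} in three elementary steps, using none of the lemmas there. We keep its premises that the noise matrices lie in the design polytopes and that a solution of the SDP is given.
\item Under the same hypotheses, we bound the ultimate error by an explicit multiple of the fitting cost. If the regulator equations are solvable, the optimal cost has a bound linear in the diameters of the noise polytopes.
\item We give a scalar example in which the error bound is attained. It also shows that neither premise in c1) follows from the numbered assumptions of \cite{Li2023}, where both are presented as consequences.
\end{enumerate}

\emph{Notation.} We write $\mathbb{N}=\{0,1,\ldots\}$. The Euclidean and spectral norms are both denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. The relation $P\succ0$ means that $P$ is symmetric and positive definite. The symbols $\dagger$, $\otimes$, $\col$, and $\diag$ stand for the pseudoinverse, Kronecker product, vertical stacking, and block diagonal stacking. A polytope is the convex hull of finitely many points. A matrix is Schur stable if its spectral radius is below one, in which case its powers decay exponentially. All numbering and comparisons concerning \cite{Li2023} refer to its arXiv version; the text of the journal version was not consulted.

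\section{Preliminaries and Problem Formulation}

\subsection{Graph Theory}

The leader has index $0$ and the followers have indices $1,\ldots,N$. Follower $i$ listens to follower $j$ with weight $a_{ij}\ge0$ and to the leader with weight $g_i\ge0$. Set $d_i=\sum_j a_{ij}$, $D=\diag\{d_i\}$, $G=\diag\{g_i\}$, and $\mathcal{L}=D-[a_{ij}]$.

\subsection{Output Synchronization of Discrete-time MASs}

For $t\in\mathbb{N}$, the agents evolve according to
\begin{align}
x_i(t+1)&=\bar A_ix_i(t)+\bar B_iu_i(t), & y_i(t)&=\bar C_ix_i(t)\label{mas}\\
x_0(t+1)&=Sx_0(t), & y_0(t)&=Hx_0(t)\label{leader}
\end{align}
with $x_i\in\mathbb{R}^{n_i}$, $u_i\in\mathbb{R}^{p_i}$, $x_0\in\mathbb{R}^{n_0}$, and $y_i,y_0\in\mathbb{R}^q$. Only $S$ and $H$ are known. The tracking errors are $e_i(t):=y_i(t)-y_0(t)$.

\begin{assumption}[Bounded leader]\label{as:leader}
The constant $\sigma:=\sup_{t\in\mathbb{N}}\|S^t\|$ is finite.
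\end{assumption}

In \cite{Li2023}, the eigenvalues of $S$ are simple and lie on the unit circle. This implies Assumption~\ref{as:leader} by diagonalization.

Each follower runs the protocol
\begin{align}
u_i(t)&=K_i[x_i(t)-\Pi_i\eta_i(t)]+\Gamma_i\eta_i(t)\label{controller}\\
\eta_i(t+1)&=S\eta_i(t)+\frac{F}{1+d_i+g_i}\Big[g_i(x_0(t)-\eta_i(t))\nonumber\\
&\qquad+\sum_{j=1}^Na_{ij}(\eta_j(t)-\eta_i(t))\Big]\label{observer}
\end{align}
in which $\eta_i$ estimates $x_0$. With $x_0$ regarded as an input, the stacked observers have state matrix
\begin{equation*}
\Phi:=I_N\otimes S-\big[(I_N+D+G)^{-1}(\mathcal{L}+G)\big]\otimes F.
\end{equation*}
The residuals of a pair $(\Pi_i,\Gamma_i)$ for the true follower are
\begin{equation}\label{residual}
\Delta_{i1}:=\bar A_i\Pi_i+\bar B_i\Gamma_i-\Pi_iS,\quad
\Delta_{i2}:=\bar C_i\Pi_i-H.
\end{equation}
The regulator equations require both residuals to vanish.

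\subsection{Pre-collecting Noisy Data}

An offline experiment of length $\rho$ is performed on each follower, with additive process and measurement noise. The columns of $X_i$, $U_i$, and $Y_i$ are the states, inputs, and outputs at times $0,\ldots,\rho-1$. Those of $X_{i+}$ are the states at times $1,\ldots,\rho$. Thus
\begin{equation}\label{data}
X_{i+}=\bar A_iX_i+\bar B_iU_i+W_i,\quad Y_i=\bar C_iX_i+V_i
\end{equation}
where $W_i$ and $V_i$ collect the unknown noise samples.

\begin{assumption}[Polytopic noise]\label{as:noise}
For each $i$, $W_i\in\mathcal{M}_{W_i}$ and $V_i\in\mathcal{M}_{V_i}$, where $\mathcal{M}_{W_i}$ and $\mathcal{M}_{V_i}$ are known matrix polytopes.
\end{assumption}

\begin{assumption}[Rich data]\label{as:rank}
For each $i$, the rows of $\Psi_i:=\col(U_i,X_i)$ are linearly independent.
\end{assumption}

\begin{remark}[Choice of the polytopes]\label{rem:polytope}
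The memberships in Assumption~\ref{as:noise} are stated in \cite[Sec.~II-C]{Li2023} and used throughout that paper. They are inferred there from samplewise bounds, and the inference needs a correction. Suppose that every column of $W_i$ lies in a polytope $\mathcal{P}_{w_i}$. The set printed in \cite[(10)--(11)]{Li2023}, which we call $\mathcal{M}^0_{W_i}$, is the convex hull of the matrices with one column in $\mathcal{P}_{w_i}$ and all other columns zero. Since $W_i$ is a sum of $\rho$ such matrices, this set contains $W_i/\rho$, but it need not contain $W_i$. Two choices that always work are $\rho\mathcal{M}^0_{W_i}$ and the set of all matrices with columns in $\mathcal{P}_{w_i}$. The same applies to $V_i$.

Our results hold for arbitrary polytopes. They cover both of these choices, as well as the printed polytopes whenever the stated memberships hold. Without Assumption~\ref{as:noise}, the errors can diverge; see Section~\ref{sec:examples}.
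\end{remark}

\subsection{Problem Statement}

We call $e_i$ UUB if, for every $r_0>0$, there is a bound $b$ with the following property. For each bounded set of initial states of \eqref{mas}--\eqref{observer} on which $\|x_0(0)\|\le r_0$, there is a time after which $\|e_i(t)\|\le b$ along all trajectories from that set. By linearity, a nonzero ultimate error scales with the leader's amplitude, so $b$ must be allowed to depend on $r_0$. In \cite{Li2023}, this dependence enters through a polytope containing the leader's orbit.

\begin{problem}\label{problem}
Under Assumptions~\ref{as:leader}--\ref{as:rank}, show that gains produced by the design of \cite{Li2023} make every $e_i$ UUB, and express the ultimate bound in terms of the data.
\end{problem}

\section{Distributed Data-driven Output Synchronization of Heterogeneous MASs}

This section recalls the design of \cite{Li2023} and solves Problem~\ref{problem}. Following \cite[Remark~5]{Li2023}, the fitting problem and the SDP are understood over the whole of the noise polytopes.

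\subsection{Data-based Fitting of the Regulator Equations}

Define the affine maps
\begin{equation*}
Z_i(W):=(X_{i+}-W)\Psi_i^\dagger,\quad C_i(V):=(Y_i-V)X_i^\dagger.
\end{equation*}
Their images of $\mathcal{M}_{W_i}$ and $\mathcal{M}_{V_i}$ are the model polytopes of \cite{Li2023}. Assumption~\ref{as:rank} gives $\Psi_i\Psi_i^\dagger=I$ and $X_iX_i^\dagger=I$, so \eqref{data} yields
\begin{equation}\label{true}
[\bar B_i\ \ \bar A_i]=Z_i(W_i),\quad \bar C_i=C_i(V_i).
\end{equation}

The design selects a minimizer $(\Pi_i^*,\Gamma_i^*)$ of the fitting cost
\begin{equation}\label{cost}
\begin{split}
J_i(\Pi,\Gamma):={}&\max_{W\in\mathcal{M}_{W_i}}\|Z_i(W)\col(\Gamma,\Pi)-\Pi S\|_F\\
&+\max_{V\in\mathcal{M}_{V_i}}\|C_i(V)\Pi-H\|_F
\end{split}
\end{equation}
whose minimum we denote by $J_i^*$. By Assumption~\ref{as:noise}, the true noise is among the competitors in these maxima. Hence \eqref{true} gives, for every pair $(\Pi_i,\Gamma_i)$,
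\begin{equation}\label{resbound}
\|\Delta_{i1}\|+\|\Delta_{i2}\|\le J_i(\Pi_i,\Gamma_i).
\end{equation}

\subsection{Controller Design and Output Synchronization Analysis}

The feedback gain is $K_i=U_iM_i(X_iM_i)^{-1}$, where $M_i\in\mathbb{R}^{\rho\times n_i}$ satisfies $X_iM_i\succ0$ and
\begin{equation}\label{sdp}
X_iM_i-\Omega M_i(X_iM_i)^{-1}(\Omega M_i)^\top\succ0
\end{equation}
for $\Omega=X_{i+}-W$ and every vertex $W$ of $\mathcal{M}_{W_i}$. This is the SDP of \cite[Theorem~1]{Li2023}. From a solution, compute $R_i:=(X_iM_i)^{-1/2}$ and
\begin{align*}
\lambda_i&:=\max_{W\in\mathcal{M}_{W_i}}\|R_i(X_{i+}-W)M_iR_i\|\\
c_i&:=\|R_i\|\max_{V\in\mathcal{M}_{V_i}}\|C_i(V)R_i^{-1}\|.
\end{align*}
By convexity, all the maxima above are attained at vertices.

\begin{thm}\label{thm:main}
Consider the MAS \eqref{mas}--\eqref{leader} under the protocol \eqref{controller}--\eqref{observer}, with arbitrary pairs $(\Pi_i,\Gamma_i)$. Let Assumptions~\ref{as:leader}--\ref{as:rank} hold, and suppose that
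\begin{enumerate}[1)]
\item each $K_i$ is obtained from a solution $M_i$ of the SDP;
\item $F$ makes $\Phi$ Schur stable.
\end{enumerate}
Then every $\lambda_i<1$, and there exist $\mu>0$ and $\theta\in(0,1)$ such that, for all initial states, all $i$, and all $t\in\mathbb{N}$,
\begin{equation}\label{main}
\|e_i(t)\|\le\kappa_iJ_i(\Pi_i,\Gamma_i)\,\sigma\|x_0(0)\|+\mu\theta^t\|\chi_0\|.
\end{equation}
Here $\kappa_i:=\max\{1,c_i/(1-\lambda_i)\}$, and $\chi_0$ stacks the $N$ vectors $x_j(0)-\Pi_jx_0(0)$ followed by the $N$ vectors $\eta_j(0)-x_0(0)$. In particular, all tracking errors are UUB.
\end{thm}

\begin{proof}
Write $Q_i:=\bar A_i+\bar B_iK_i$ and $r:=\sigma\|x_0(0)\|$, so that $\|x_0(t)\|\le r$ for all $t$.

\emph{Step 1: The SDP is a norm bound.} Multiplying \eqref{sdp} by $R_i$ on both sides turns it into $I-EE^\top\succ0$, where $E=R_i\Omega M_iR_i$. Thus $\|E\|<1$ at every vertex, and $\lambda_i<1$. Multiplying the first equation in \eqref{data} by $M_i$ gives $(X_{i+}-W_i)M_i=Q_iX_iM_i=Q_iR_i^{-2}$. Therefore
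\begin{equation}\label{contraction}
\|R_iQ_iR_i^{-1}\|=\|R_i(X_{i+}-W_i)M_iR_i\|\le\lambda_i<1.
\end{equation}

\emph{Step 2: One trajectory.} Keep the leader's initial state, and let $(x^\circ,\eta^\circ)$ be the closed-loop trajectory with $x_j^\circ(0)=\Pi_jx_0(0)$ and $\eta_j^\circ(0)=x_0(0)$ for all $j$. The bracket in \eqref{observer} vanishes whenever all estimates equal $x_0$, so $\eta_j^\circ(t)=x_0(t)$ for all $j$ and $t$. By \eqref{mas}--\eqref{controller} and \eqref{residual}, the vector $\xi_i:=x_i^\circ-\Pi_ix_0$ and the tracking error $e_i^\circ$ of this trajectory satisfy
\begin{equation}\label{xi}
\begin{split}
\xi_i(t+1)&=Q_i\xi_i(t)+\Delta_{i1}x_0(t),\quad \xi_i(0)=0\\
e_i^\circ(t)&=\bar C_i\xi_i(t)+\Delta_{i2}x_0(t).
\end{split}
\end{equation}
From \eqref{contraction} we obtain
\begin{equation*}
\|R_i\xi_i(t+1)\|\le\lambda_i\|R_i\xi_i(t)\|+\|R_i\|\|\Delta_{i1}\|r
\end{equation*}
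and hence $\|R_i\xi_i(t)\|\le\|R_i\|\|\Delta_{i1}\|r/(1-\lambda_i)$ by induction. Since $\|\bar C_iR_i^{-1}\|\|R_i\|\le c_i$ by \eqref{true}, it follows with \eqref{resbound} that
\begin{equation}\label{forced}
\|e_i^\circ(t)\|\le\Big(\frac{c_i\|\Delta_{i1}\|}{1-\lambda_i}+\|\Delta_{i2}\|\Big)r\le\kappa_iJ_i(\Pi_i,\Gamma_i)\,r.
\end{equation}

\emph{Step 3: All other trajectories.} Let $(x,\eta)$ be any trajectory with the same leader. The leader cancels in the difference $\chi:=\col(x-x^\circ,\eta-\eta^\circ)$, which starts at $\chi_0$ and obeys
\begin{equation*}
\chi(t+1)=\begin{bmatrix}\diag\{Q_j\}&\diag\{\bar B_j(\Gamma_j-K_j\Pi_j)\}\\ 0&\Phi\end{bmatrix}\chi(t).
\end{equation*}
This block triangular matrix is Schur stable by \eqref{contraction} and condition 2). As $e_i-e_i^\circ=\bar C_i(x_i-x_i^\circ)$, there are $\mu>0$ and $\theta\in(0,1)$, independent of the initial states, with $\|e_i(t)-e_i^\circ(t)\|\le\mu\theta^t\|\chi_0\|$ for all $i$ and $t$. Adding \eqref{forced} proves \eqref{main}. Its last term tends to zero uniformly on bounded sets of initial states, so $e_i$ is UUB.
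\end{proof}

Taking $(\Pi_i,\Gamma_i)=(\Pi_i^*,\Gamma_i^*)$ gives \cite[Theorem~2]{Li2023}. The accompanying claims about the noise level, \cite[Remark~4 and Corollary~1]{Li2023}, rest on an exact solution of the regulator equations, which is introduced in the proof of \cite[Lemma~3]{Li2023}. Given such a solution, one evaluation of the cost yields the following.

\begin{corollary}[Dependence on the noise]\label{cor}
Under the hypotheses of Theorem~\ref{thm:main}, use the pairs $(\Pi_i^*,\Gamma_i^*)$. Suppose that the regulator equations of follower $i$ have a solution $(\Pi_i^s,\Gamma_i^s)$. Let $\varepsilon_{W_i}$ and $\varepsilon_{V_i}$ be the Frobenius diameters of $\mathcal{M}_{W_i}$ and $\mathcal{M}_{V_i}$. Then
\begin{equation*}
\begin{split}
\limsup_{t\to\infty}\|e_i(t)\|\le\kappa_i\sigma\|x_0(0)\|\big(&\varepsilon_{W_i}\|\Psi_i^\dagger\col(\Gamma_i^s,\Pi_i^s)\|\\
&+\varepsilon_{V_i}\|X_i^\dagger\Pi_i^s\|\big).
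\end{split}
\end{equation*}
If both polytopes equal $\{0\}$, then $e_i(t)\to0$ exponentially.
\end{corollary}

\begin{proof}
By \eqref{true}, the two matrices inside the norms in \eqref{cost}, evaluated at $(\Pi_i^s,\Gamma_i^s)$, are
\begin{equation*}
(W_i-W)\Psi_i^\dagger\col(\Gamma_i^s,\Pi_i^s)\quad\text{and}\quad(V_i-V)X_i^\dagger\Pi_i^s.
\end{equation*}
Apply $\|AB\|_F\le\|A\|_F\|B\|$ to each, and insert $J_i^*\le J_i(\Pi_i^s,\Gamma_i^s)$ in \eqref{main}.
\end{proof}

The factor $\kappa_i$ depends on the data, the polytopes, and the chosen $M_i$. Among the solutions of the SDP, it can be used to select the one with the better guarantee.

\begin{remark}[Polytopic form of the conclusion]
By \eqref{main}, the error under the optimal pairs approaches the fixed polytope $[-b_i,b_i]^q$ exponentially, where $b_i=\kappa_iJ_i^*\sigma\|x_0(0)\|$. The number $b_i$ is the same for all models consistent with the data. A set of the form used in \cite{Li2023} is also immediate. If a polytope $\mathcal{P}_{x_0}$ contains the leader's orbit, then iterating \eqref{xi} gives
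\begin{equation*}
e_i^\circ(t)\in\sum_{\ell=0}^{t-1}\bar C_iQ_i^\ell\Delta_{i1}\mathcal{P}_{x_0}+\Delta_{i2}\mathcal{P}_{x_0}
\end{equation*}
with Minkowski sums. By Step~3, $e_i(t)$ is within $\mu\theta^t\|\chi_0\|$ of this set. This remains true when each matrix is replaced by a polytope containing it.
\end{remark}

\begin{remark}[Solvability]\label{rem:feasible}
Like \cite[Theorem~2]{Li2023}, Theorem~\ref{thm:main} starts from a solution of the SDP. The assertion in \cite[Theorem~1]{Li2023} that one always exists fails for large noise; see Section~\ref{sec:examples}. A sufficient condition is as follows. If $(\bar A_i,\bar B_i)$ is stabilizable, Lyapunov's theorem provides $K$ and $R\succ0$ with $\lambda:=\|R(\bar A_i+\bar B_iK)R^{-1}\|<1$. Set $M=\Psi_i^\dagger\col(K,I)R^{-2}$. Then $X_iM=R^{-2}$ and $U_iM=KR^{-2}$, so \eqref{data} gives
\begin{equation*}
\begin{split}
R(X_{i+}-W)MR={}&R(\bar A_i+\bar B_iK)R^{-1}\\
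&+R(W_i-W)MR.
\end{split}
\end{equation*}
The congruence in Step~1 is reversible, so $M$ solves the SDP whenever $\varepsilon_{W_i}\|R\|\|MR\|<1-\lambda$. This includes the noise-free case.
\end{remark}

\begin{remark}[Comparison]
The analysis in \cite{Li2023} tracks $x_i-\Pi_i\eta_i$ from arbitrary initial states. That variable is driven by the neighbors' estimation errors, which leads to time-varying disturbance sets and to the reachable sets, outer approximations, and invariant polytope of \cite[Lemmas~4--6]{Li2023}. The initialization in Step~2 makes these estimation errors zero, so all three lemmas disappear. The roles of \cite[Lemmas~2--3]{Li2023} are played by the single lines \eqref{true} and \eqref{resbound}, and that of \cite[Theorem~1]{Li2023} by Step~1. Because the plant is one fixed system, no products of matrix polytopes occur. Finally, the spanning tree, stabilizability, detectability, and observability assumptions of \cite{Li2023} are never invoked once conditions 1) and 2) hold.
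\end{remark}

\section{Numerical Examples}\label{sec:examples}

All computations in this section are exact. Take one follower with $d_1=0$ and $g_1=1$, and drop its index. Let $S=H=1$ and $F=2$. Then $\sigma=1$, $\Phi=0$, the leader's state $x_0$ is constant, and $\eta(t)=x_0$ for $t\ge1$. For $\epsilon>0$, let
\begin{equation*}
\bar A=\epsilon,\quad\bar B=1+\epsilon,\quad\bar C=1.
\end{equation*}
The process noise samples lie in $[-\epsilon,\epsilon]$, and $\mathcal{M}_V=\{0\}$. An experiment with initial state $1$, inputs $0,1$, and noise samples $-\epsilon,-\epsilon$ produces
\begin{equation*}
X=Y=[1\ \ 0],\quad U=X_+=[0\ \ 1].
\end{equation*}
Assumptions~1--5 of \cite{Li2023} all hold. Every $M$ with $XM>0$ has the form $m\col(1,K)$, where $m>0$ and $K$ is the resulting gain. At $W=[w_0\ \ w_1]$, inequality \eqref{sdp} becomes
\begin{equation}\label{scalar}
|K-w_0-w_1K|<1.
\end{equation}

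\subsubsection{The bound is attained}
Let $\epsilon\le1/2$ and $\mathcal{M}_W=[-\epsilon,\epsilon]^2$. Then
\begin{equation*}
\begin{split}
J(\Pi,\Gamma)&=|\Gamma-\Pi|+\epsilon(|\Pi|+|\Gamma|)+|\Pi-1|\\
&\ge2\epsilon|\Pi|+|\Pi-1|\ge2\epsilon
\end{split}
\end{equation*}
with equality at $\Pi^*=\Gamma^*=1$. The choice $m=1$, $K=0$ satisfies \eqref{scalar} and gives $\lambda=\epsilon$, $c=1$, and $\kappa=1/(1-\epsilon)$. For $t\ge1$, the follower obeys $x(t+1)=\epsilon x(t)+(1+\epsilon)x_0$. Consequently,
\begin{equation*}
\lim_{t\to\infty}|e(t)|=\frac{2\epsilon}{1-\epsilon}|x_0|=\kappa J^*\sigma|x_0|.
\end{equation*}
Thus the first term of \eqref{main} cannot be reduced by any universal factor.

\subsubsection{The noise must lie in the polytope}
Let $\epsilon=1/2$, and design with the printed polytope of Remark~\ref{rem:polytope}, namely $\mathcal{M}_W^0=\{[w_0\ \ w_1]:|w_0|+|w_1|\le1/2\}$. It does not contain the actual noise. The gain $K=2/5$ satisfies \eqref{scalar} on this polytope, since the left side is at most $9/10$. However, $\bar A+\bar BK=11/10$. From $x(0)=1$ and $\eta(0)=x_0=0$, we get $e(t)=(11/10)^t$ for every $(\Pi,\Gamma)$. Hence no proof of \cite[Theorem~2]{Li2023} can use the printed polytope with the samplewise bound alone.

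\subsubsection{Solvability is not automatic}
For $\epsilon\ge1$, both $[-\epsilon,\epsilon]^2$ and $\mathcal{M}_W^0$ contain $[\pm\epsilon\ \ 0]$. Then \eqref{scalar} requires $|K|+\epsilon<1$, so the SDP is infeasible although the follower is controllable.

The regulator equations in Corollary~\ref{cor} are needed as well. Replace the follower by $\bar A=\bar B=0$, $\bar C=1$, and repeat the experiment without noise, taking $\mathcal{M}_W=\{0\}$. The matrices $X$ and $U$ are unchanged and $X_+=0$, so the SDP is feasible. Yet $e(t)=-x_0$ for all $t\ge1$, whatever the input.

\section{Conclusions}

The boundedness theorem of \cite{Li2023} follows from a norm bound contained in its SDP, an estimate along one trajectory, and the stability of a block triangular matrix. The proof requires a bounded leader, full-rank data, polytopes that contain the noise matrices, a solution of the SDP, and a stable observer. It yields an exponential transient and an explicit ultimate bound that is attained in a scalar example. Choosing $M_i$ to minimize the factor $\kappa_i$ is a natural subject for further work.

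\end{document}
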